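\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Property}
\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}
\newtheorem{obj}{Objective}
\newcommand{\col}{\operatorname{col}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bl}{\underline{b}}
\newcommand{\bu}{\overline{b}}
\allowdisplaybreaks

\begin{document}
\title{A min--max framework for nonlinear robust output regulation: uniform convergence without excitation and explicit gain bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A static min--max output mapping is constructed for the generic internal model of global robust output regulation. The plant has relative degree one, input-to-state stable inverse dynamics with a local quadratic decay margin, and an input gain between two positive constants. Its steady-state input has at most $n$ modes, with unknown frequencies in $[-\Omega,\Omega]$. The bounds $n$ and $\Omega$ are known, but amplitudes may vanish and frequencies may merge. The mapping is the value of a convex program built from a Hankel matrix, and it is exact and globally Lipschitz. It removes the excitation assumption of the nonparametric learning regulator of Wang, Guay, Chen and Braatz and lowers the regulator order from $3n$ to $2n$. The closed loop is input-to-state stable with respect to disturbances and measurement noise, uniformly over the exogenous signals. If the inverse dynamics have a locally quadratic Lyapunov function, the error decays at an exponential rate common to all these signals. The stabilizing gain is explicit, and with a larger internal model it is logarithmic in $n$. Dynamic gains and output feedback systems of any relative degree are also treated. For an integrator plant and $n\ge2$, the least noise gain compatible with a decay rate $\lambda$ is shown to lie between $\max\{(n-1)\lambda,\Omega\}$ and a constant times $n\lambda+\Omega\ln 2n$, and the proposed regulator meets the upper bound. For that plant, no finite-dimensional $C^1$ regulator with bounded states achieves a uniform decay proportional to the disturbance amplitude.
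\end{abstract}

\section{Introduction}
A regulator that tracks references and rejects disturbances robustly must be able to generate the input that keeps the error at zero \cite{FW,IB}. When the exosystem is linear and neutrally stable and this steady-state input is polynomial in the exogenous signal, the input is a finite sum of sinusoids \cite{Huang01}. If the exosystem is uncertain, their frequencies are unknown. Their number is usually unknown as well, since a harmonic created by a nonlinearity can disappear at particular amplitudes or parameter values.

Existing designs can be grouped by their internal model. The canonical linear internal model is combined with parameter adaptation in \cite{Nik,SIM,LCH}. Such designs can drive the error to zero without persistent excitation, but their Lyapunov derivatives are only semidefinite and supply no rate. In the recent design \cite{HH}, for example, exponential convergence is obtained under an excitation condition. For linear plants, the number of active frequencies can be identified online \cite{MS}.

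The generic internal model of \cite{MPI}, which builds on \cite{KE}, consists of a stable linear filter followed by a nonlinear output mapping. A continuous mapping exists in great generality, and approximations are developed in \cite{MP,BBM}. A nonadaptive design based on regression, which allows an unknown number of harmonics and gives semiglobal regulation, is presented in \cite{IMP}. An explicit mapping based on the inverse of a Hankel matrix is given in \cite{XH}.

Our starting point is the global result of Wang, Guay, Chen and Braatz \cite[Theorem 3]{WGCB}. They solve the Hankel equation by a gradient flow and obtain a regulator of order $3n$ with a strict Lyapunov function. Their Assumption 5 requires each of the $n$ modes to be present for every admissible initial condition and parameter. Their gain bound contains the inverse square of the least singular value of the Hankel matrix, so it diverges when an amplitude tends to zero or two frequencies approach each other. The same assumption is kept in the extensions to higher relative degree; see \cite[Assumption 5]{WGB24} and \cite[Assumption 2.10]{WGB26}.

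In this paper the Hankel equation is regarded as the saddle-point condition of a bilinear game. Its solution is ill conditioned when excitation is weak. The value of the game, however, is a Lipschitz function of the data, and this value is the steady-state input. For the plants of \cite{WGCB}, and with known upper bounds $n$ and $\Omega$ on the number and size of the frequencies, this leads to the following results.
\begin{enumerate}
\item Global regulation is achieved with $2n$ states and no excitation assumption. The closed loop has a strict input-to-state stability (ISS) Lyapunov function with bounds common to all exogenous signals. The exponential rate is also common to all of them if the inverse dynamics have a locally quadratic Lyapunov function (Theorem~\ref{thm:main}).
\item The scalar gain that multiplies the plant-dependent stabilizing function is explicit. With $O(n^2\ln 2n)$ states it is $O(\ln 2n)$, for fixed $\Omega$ and fixed bounds on the input gain (Theorem~\ref{thm:main}).
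\item A dynamic gain gives asymptotic regulation when $\Omega$ is unknown (Corollary~\ref{cor:dyn}). The excitation assumption is also removed for the output feedback systems of \cite{WGB24,WGB26} (Theorem~\ref{thm:high}).
\item For an integrator plant and $n\ge 2$, the noise gain at decay rate $\lambda$ is optimal up to an absolute constant if $\lambda\ge\Omega\ln(2n)/n$, and up to a factor $O(\ln 2n)$ otherwise (Theorem~\ref{thm:gain}). For even $n$, the order $2n$ is minimal among generic internal models with a locally Lipschitz mapping. A uniform decay proportional to the amplitude is impossible for $C^1$ regulators with bounded states (Theorem~\ref{thm:sharp}).
\end{enumerate}

Asymptotic regulation without excitation is known, as recalled above. To our knowledge, the min--max mapping, the estimates that remain uniform as excitation is lost, and the gain bounds are new. Several tools are borrowed. The filter is a shifted Laguerre network \cite{Wah}, and the Hankel equation follows \cite{IMP,XH,WGCB}. The use of convex programming over norm-bounded filters that reproduce an unknown sum of sinusoids, and of products of such filters, comes from statistical denoising \cite{JN,Ost}.

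Section~\ref{sec:prob} states the problem, and Section~\ref{sec:main} constructs the mapping and the regulators. Section~\ref{sec:limits} proves the lower bounds. An example and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\textbf{Notation:} $\|\cdot\|$ denotes the Euclidean or induced norm, $\col$ stacks vectors, and $\imath^2=-1$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. A vector $a\in\R^m$ is identified with the polynomial $a(\varsigma)=\sum_i a_i\varsigma^{i-1}$. For $P(\varsigma)=\sum_{j=1}^{2m}P_j\varsigma^{j-1}$ and $\eta\in\R^{2m}$, we write $\langle P,\eta\rangle=\sum_jP_j\eta_j$. For positive weights $\pi_j$, we write $\|\eta\|_\pi^2=\sum_j\pi_j\eta_j^2$. A function is \emph{locally quadratic} if, near the origin, it lies between two positive multiples of the squared norm. The letter $C$ stands for absolute constants.

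\section{Problem Formulation and Objectives}\label{sec:prob}
\subsection{System models and problem formulation}
The plant and the exosystem are
\begin{equation}\label{plant}
\begin{aligned}
\dot z&=f(z,y,\mu), & \dot y&=g(z,y,\mu)+b(z,y,\mu)(u+\delta),\\
e&=y-h(v,w), & \dot v&=S(\sigma)v,
\end{aligned}
\end{equation}
with $z\in\R^{n_z}$ and scalar $y$, $u$ and $e$. The parameters $w$ and $\sigma$ are constant and unknown, and $\mu=\col(v,w,\sigma)$ evolves in a known compact invariant set $\mathbb D=\mathbb V\times\mathbb W\times\mathbb S$. All functions are smooth. As in \cite[Theorem 3]{WGCB},
\[
0<\bl\le b(z,y,\mu)\le\bu ,
\]
and we set $\beta=\bu/\bl$. The regulator measures $e+\nu$. The disturbance $\delta$ and the noise $\nu$ are bounded and piecewise continuous. Both are absent in \cite{WGCB}.

\begin{prob}\label{prob}
Find an error feedback regulator such that, when $\delta=\nu=0$, every closed-loop solution with $\mu(0)\in\mathbb D$ is defined and bounded on $[0,\infty)$ and satisfies $e(t)\to0$.
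\end{prob}

\subsection{Standard assumptions}
\begin{ass}[Regulator equations]\label{A1}
There is a smooth $z^\star(\mu)$ such that $\frac{\partial z^\star}{\partial v}S(\sigma)v=f(z^\star,h,\mu)$ on $\mathbb D$.
\end{ass}
With $\dot h=\frac{\partial h}{\partial v}S(\sigma)v$, the steady-state input is
$u^\star=(\dot h-g(z^\star,h,\mu))/b(z^\star,h,\mu)$. The variable $\bar z=z-z^\star$ obeys
\[
\dot{\bar z}=\bar f(\bar z,e,\mu):=f(\bar z+z^\star,e+h,\mu)-f(z^\star,h,\mu).
\]

\begin{ass}[Minimum phase]\label{A2}
There is a $C^1$ function $V_z$ such that, for all $\mu\in\mathbb D$,
\[
\underline\alpha_z(\|\bar z\|)\le V_z(\bar z)\le\overline\alpha_z(\|\bar z\|),\qquad
\dot V_z\le-\alpha_z(\|\bar z\|)+\gamma_z(e).
\]
Here $\underline\alpha_z,\overline\alpha_z,\alpha_z\in\mathcal K_\infty$, $\liminf_{s\to0^+}\alpha_z(s)/s^2>0$, and $\gamma_z$ is smooth and positive definite.
\end{ass}

Let $\T(n,\Omega)$ be the set of real signals $\sum_{j=1}^{n'}c_j\ee^{\imath\omega_jt}$ with $0\le n'\le n$ and distinct $\omega_j\in[-\Omega,\Omega]$. Terms with $c_j=0$ are discarded, so the frequency set is symmetric about zero.

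\begin{ass}[Finitely many modes]\label{A3}
There are known $n\ge1$ and $\Omega>0$ such that $u^\star(\mu(\cdot))\in\T(n,\Omega)$ for every $\mu(0)\in\mathbb D$.
\end{ass}

\begin{rem}
Assumptions~\ref{A1} and~\ref{A2} are those of \cite{WGCB}, written on the manifold $e=0$ and with the differentiability of $V_z$ made explicit. Assumption~\ref{A3} holds, with the same $n$, under Assumptions 3 and 4 of \cite{WGCB}, which ask that $S(\sigma)$ have simple imaginary eigenvalues and that $u^\star$ be polynomial in $v$. One can take for $\Omega$ any bound on the degree of $u^\star$ times $\max_{\mathbb S}\|S(\sigma)\|$. Assumption 5 of \cite{WGCB} is not made.
\end{rem}

\subsection{Linear generic internal model and error dynamics}
Fix an integer $m\ge1$ and numbers $\alpha\ge2\lambda>0$. The internal model $\dot\eta=M\eta+Nu$ is
\begin{equation}\label{IM}
\dot\eta_j=-\alpha\eta_j-2(\alpha-\lambda)\sum_{i<j}\eta_i+\alpha u,\qquad j=1,\dots,2m .
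\end{equation}
All eigenvalues of $M$ equal $-\alpha$. Define
\[
L(s)=\frac{\alpha}{s+\alpha},\quad H(s)=\frac{s}{s+\alpha},\quad
A(s)=\frac{s+2\lambda-\alpha}{s+\alpha},\quad \tau=\frac{\alpha}{2(\alpha-\lambda)}\in(0,1].
\]
Then $L=1-H=\tau(1-A)$. By induction on $j$, the transfer function from $u$ to $\eta_j$ is $LA^{j-1}$. For $x\in\T(n,\Omega)$, denote the steady-state response by
\[
\eta[x](t)=\int_{-\infty}^t\ee^{M(t-s)}Nx(s)\,ds .
\]
Put $\eta^\star=\eta[u^\star]$ and $\tilde\eta=\eta-\eta^\star$. The error $X=\col(\bar z,e,\tilde\eta)$ satisfies
\begin{equation}\label{err}
\dot{\bar z}=\bar f,\qquad \dot e=b\,(u-u^\star+\delta+q),\qquad
\dot{\tilde\eta}=M\tilde\eta+N(u-u^\star),
\end{equation}
where $b=b(z,y,\mu)$ and $q(\bar z,e,\mu)=(g(z,y,\mu)-\dot h)/b+u^\star$. When $b$ depends on $y$, the derivative of the usual coordinate $e/b$ contains an extra term in $u$. We therefore use
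\[
\phi(\bar z,e,\mu)=\int_0^e\frac{ds}{b(\bar z+z^\star,s+h,\mu)},\qquad
p=\frac{\partial\phi}{\partial\bar z}\bar f+\frac{\partial\phi}{\partial v}S(\sigma)v,
\]
for which
\begin{equation}\label{phi}
|\phi|\le|e|/\bl,\qquad \dot\phi=u-u^\star+\delta+q+p .
\end{equation}
The functions $q$ and $p$ are smooth and vanish at $(\bar z,e)=(0,0)$. Under Assumptions~\ref{A1}--\ref{A3}, the error system has the following properties for every input $u$.

\begin{prop}\label{P1}
There are a positive definite, radially unbounded $C^1$ function $V_0(\bar z)$ and a smooth, odd, increasing function $\kappa(e)=\rho(e)e$, with $\rho\ge1$, such that
\begin{equation}\label{V0}
\dot V_0\le-\|\bar z\|^2-q^2-p^2+\kappa(e)^2 .
\end{equation}
They depend only on the plant and on $\mathbb D$. If $V_z$ is locally quadratic, so is $V_0$. The same statement holds with $\col(q,p)$ replaced by any smooth vector function of $(\bar z,e,\mu)$ that vanishes at $(\bar z,e)=(0,0)$.
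\end{prop}

\begin{prop}\label{P2}
Let $\pi_1,\dots,\pi_{2m}$ be positive weights with sum one. There is a smooth $Y(X,\mu)\ge0$ such that
\begin{equation}\label{Y}
\dot Y\le-2\lambda Y-\|\tilde\eta\|_\pi^2+18(\alpha/\bl)^2e^2+48(\delta^2+q^2+p^2).
\end{equation}
Moreover, $Y+e^2$ lies between two positive multiples of $\|\tilde\eta\|^2+e^2$, uniformly in $\bar z$ and $\mu$.
\end{prop}

Both properties are proved in Appendix~\ref{appA}. The coefficients in \eqref{Y} do not grow with the length $2m$ of the filter.

\subsection{Objectives}
\begin{obj}\label{O1}
Construct an explicit, globally Lipschitz mapping $\chi$ such that $\chi(\eta[x](t))=x(t)$ for all $x\in\T(n,\Omega)$ and all $t$.
\end{obj}
\begin{obj}\label{O2}
Solve Problem~\ref{prob} with estimates that do not depend on the level of excitation, and quantify the gain that this requires.
\end{obj}

\section{A Min--Max Framework for Nonlinear Robust Output Regulation}\label{sec:main}
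\subsection{An explicit Lipschitz mapping for the steady-state generator}
Fix an integer $\ell$ with $1\le\ell\le m$. Define a row vector $\Gamma$, a vector $\theta(\eta)\in\R^m$ and a symmetric Hankel matrix $\Theta(\eta)\in\R^{m\times m}$ by
\begin{equation}\label{data}
\begin{gathered}
\Gamma\eta=\Big\langle\sum_{i=0}^{2\ell-1}(1-\tau+\tau\varsigma)^i,\eta\Big\rangle,\qquad
\theta_i(\eta)=\big\langle\varsigma^{i-1}(1-\tau+\tau\varsigma)^\ell,\eta\big\rangle,\\
\Theta_{ij}(\eta)=\tau(\eta_{i+j-1}-\eta_{i+j}).
\end{gathered}
\end{equation}
When $\ell=m$ and $\alpha=2\lambda$, one simply has $\tau=1$, $\Gamma\eta=\eta_1+\dots+\eta_{2m}$ and $\theta_i=\eta_{m+i}$. Consider the payoff
\[
J(\eta,a,a')=\Gamma\eta+\theta(\eta)^\top(a+a')-a^\top\Theta(\eta)a'
\]
and, for $R>0$, its min--max value
\begin{equation}\label{chi}
\begin{aligned}
\chi_R(\eta)&=\min_{\|a\|\le R}\ \max_{\|a'\|\le R}J(\eta,a,a')\\
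&=\Gamma\eta+\min_{\|a\|\le R}\Big\{\theta(\eta)^\top a+R\,\|\Theta(\eta)a-\theta(\eta)\|\Big\}.
\end{aligned}
\end{equation}
The last expression is a second-order cone program that is feasible for every $\eta$. We set
\begin{equation}\label{weights}
R_0=\sqrt{\ell/m},\qquad \chi=\chi_{R_0},\qquad \pi_j=\frac{\Gamma_j}{8\ell}+\frac{3}{8m}.
\end{equation}
The entries $\Gamma_j$ are nonnegative and sum to $2\ell$, so the $\pi_j$ are positive and sum to one.

We say that $a\in\R^m$ \emph{annihilates} $x\in\T(n,\Omega)$ if the transfer function
\[
B_a=H^\ell-L\,a(A)
\]
vanishes at $\imath\omega_j$ for each frequency $\omega_j$ of $x$.

\begin{lem}\label{lem:game}
(i) If $x$ has an annihilator $a^\star$ with $\|a^\star\|\le R$, then $\chi_R(\eta[x](t))=x(t)$ for all $t$.

(ii) For $R\ge R_0$ and all $\eta,\eta'\in\R^{2m}$,
\begin{equation}\label{lip}
|\chi_R(\eta)-\chi_R(\eta')|\le8\ell\,(R/R_0)^2\,\|\eta-\eta'\|_\pi .
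\end{equation}
\end{lem}
\begin{proof}
(i) Since $H=1-\tau+\tau A$, the transfer functions from the filter input to $\Gamma\eta$, $\theta_i$ and $\Theta_{ij}$ are $1-H^{2\ell}$, $LA^{i-1}H^\ell$ and $L^2A^{i+j-2}$. For constant $a$ and $a'$, the transfer function to $J$ is therefore
\[
1-H^{2\ell}+LH^\ell\big(a(A)+a'(A)\big)-L^2a(A)a'(A)=1-B_aB_{a'} .
\]
It follows that
\[
J(\eta[x](t),a^\star,a')=J(\eta[x](t),a,a^\star)=x(t)\qquad\text{for all }a,\ a',\ t.
\]
The choice $a=a^\star$ shows that the min--max value is at most $x(t)$. The choice $a'=a^\star$ shows that it is at least $x(t)$.

(ii) The vector $\theta(\eta)$ is a convex combination of subvectors of $\eta$, so $\|\theta(\eta)\|\le\|\eta\|$. The matrix $\Theta(\eta)/\tau$ is the difference of two Hankel matrices, each of Frobenius norm at most $\sqrt m\|\eta\|$. For $\|a\|,\|a'\|\le R_0$, this gives
\[
|J-\Gamma\eta|\le(2R_0+2\sqrt m R_0^2)\|\eta\|\le4\ell\|\eta\|/\sqrt m\le6\ell\|\eta\|/\sqrt{2m}.
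\]
By the Cauchy--Schwarz inequality and concavity of the square root,
\[
|J|\le8\ell\bigg[\frac14\Big(\sum_j\frac{\Gamma_j}{2\ell}\eta_j^2\Big)^{1/2}
+\frac34\Big(\frac{\|\eta\|^2}{2m}\Big)^{1/2}\bigg]\le8\ell\|\eta\|_\pi .
\]
Enlarging the radius to $R$ multiplies these bounds by at most $(R/R_0)^2$. Since $J$ is linear in $\eta$, the difference $|\chi_R(\eta)-\chi_R(\eta')|$ is at most the maximum of $|J(\eta-\eta',a,a')|$ over the two balls. This proves \eqref{lip}.
\end{proof}

It remains to choose the parameters so that every signal has a short annihilator. We give three tunings, which trade order against gain.
\begin{itemize}
\item[(T1)] $\lambda\ge\Omega\sqrt{n/2}$, $\ \alpha=2\lambda$, $\ \ell=m=n$.
\item[(T2)] $\lambda\ge9\Omega/2$, $\ \alpha=2\lambda$, $\ \ell=m=\lceil3n/2\rceil$.
\item[(T3)] $\lambda\ge\Omega/n$, $\ \alpha=12(\Omega+4\lambda)$, $\ m=n\lceil(\alpha/\lambda)\ln2n\rceil$, $\ \ell=\lceil140n\lambda/\alpha+2\log_2(2m)\rceil$.
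\end{itemize}
In (T3) one has $48\le\alpha/\lambda\le60n$. Hence $m\ge33n$ and $\ell\le m/11+2\log_2(2m)+1\le m$, as required. Also $\log_2(2m)\le C\ln2n$, so that
\begin{equation}\label{size}
\ell\le140n\lambda/\alpha+C\ln2n,\qquad \ell\alpha\le C(n\lambda+\Omega\ln2n).
\end{equation}

\begin{lem}\label{lem:ann}
Under each of (T1)--(T3), every $x\in\T(n,\Omega)$ has an annihilator of norm at most $R_0$.
\end{lem}
The proof is given in Appendix~\ref{appB}. Lemmas~\ref{lem:game} and~\ref{lem:ann} together achieve Objective~\ref{O1}.

\begin{rem}
An annihilator of $u^\star$ solves $\Theta(\eta^\star)a=\theta(\eta^\star)$, which is the counterpart of the Hankel equation in \cite{WGCB}. The matrix may have any rank, and the minimizer in \eqref{chi} need not be unique or continuous in $\eta$. The regulator uses only the optimal value.
\end{rem}

\subsection{A nonadaptive regulator for the robust output regulation problem}
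With $\kappa$ from Property~\ref{P1}, the proposed regulator is
\begin{equation}\label{reg}
\dot\eta=M\eta+Nu,\qquad u=-k\,\kappa\big(2(e+\nu)\big)+\chi(\eta).
\end{equation}

\begin{thm}\label{thm:main}
Consider \eqref{plant} under Assumptions~\ref{A1}--\ref{A3}. Choose one of (T1)--(T3) and any
\begin{equation}\label{kstar}
k\ge k^*:=20\sqrt\beta\,\ell\,(10+6\alpha/\bl).
\end{equation}
Then the regulator \eqref{reg} solves Problem~\ref{prob}, and the following statements hold.

(i) There are $\beta_X\in\mathcal{KL}$ and $\gamma_X\in\mathcal K$ such that, for all $\mu(0)\in\mathbb D$, all $X(0)$ and all $\delta$ and $\nu$,
\[
\|X(t)\|\le\beta_X(\|X(0)\|,t)+\gamma_X\big(\sup|\delta|+\sup|\nu|\big).
\]

(ii) Suppose that $V_z$ is locally quadratic and $\delta=\nu=0$. There is $\lambda_z>0$, depending only on the plant and on $\mathbb D$, and for each $\varrho>0$ there is $c_\varrho$, such that
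\[
\|X(t)\|\le c_\varrho\,\ee^{-\min\{\lambda,\lambda_z\}t}\|X(0)\|
\]
for all $\mu(0)\in\mathbb D$ and $\|X(0)\|\le\varrho$.

(iii) The regulator has order $2n$ under (T1) and at most $3n+1$ under (T2). Under (T3) with $\lambda=\Omega/n$, its order is at most $Cn^2\ln2n$ and
\[
k^*\le C\sqrt\beta\,(1+\Omega/\bl)\ln2n .
\]
\end{thm}

\begin{proof}
The closed-loop vector field is locally Lipschitz in the state. Let $\tilde\chi=\chi(\eta)-u^\star$. Lemmas~\ref{lem:game} and~\ref{lem:ann} give $u^\star=\chi(\eta^\star)$ and
\begin{equation}\label{chit}
|\tilde\chi|\le8\ell\|\tilde\eta\|_\pi .
\end{equation}
We first show that
\begin{equation}\label{sector}
\kappa(e)\,\kappa\big(2(e+\nu)\big)\ge\kappa(e)^2-2\kappa(2\nu)^2 .
\end{equation}
If $|e|\ge2|\nu|$, then $2(e+\nu)$ has the sign of $e$ and modulus at least $|e|$, so the left side is at least $\kappa(e)^2$. If $|e|<2|\nu|$, the right side is at most $-\kappa(2\nu)^2$. In this case the left side can be negative only if $|e+\nu|\le|\nu|$, so it is at least $-\kappa(2\nu)^2$.

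Let $E(e)=\int_0^e\kappa(s)\,ds$, so that $e^2/2\le E\le\kappa(e)^2$. By \eqref{err}, \eqref{sector} and Young's inequality,
\[
\dot E\le-\frac{\bl k}{2}\kappa(e)^2+2\bu k\,\kappa(2\nu)^2+\frac{\bu}{2k}(\tilde\chi+\delta+q)^2 .
\]
Put $\gamma=10+6\alpha/\bl$. Condition \eqref{kstar} gives $3\beta\gamma^2/k^2\le3/(400\ell^2)$. Together with \eqref{chit}, this yields
\begin{equation}\label{Edot}
\frac{2\gamma^2}{\bl k}\dot E\le-\gamma^2\kappa(e)^2+4\beta\gamma^2\kappa(2\nu)^2
+\tfrac12\|\tilde\eta\|_\pi^2+\delta^2+q^2 .
\end{equation}
Take $Y$ from Property~\ref{P2} with the weights \eqref{weights}, and define
\[
U=Y+49V_0+\frac{2\gamma^2}{\bl k}E .
\]
Since $\gamma^2/2\ge18(\alpha/\bl)^2+49$ and $e^2\le\kappa(e)^2$, inequalities \eqref{V0}, \eqref{Y} and \eqref{Edot} imply
\begin{equation}\label{Udot}
\dot U\le-2\lambda Y-\tfrac12\|\tilde\eta\|_\pi^2-49\|\bar z\|^2-\tfrac12\gamma^2\kappa(e)^2
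+49\delta^2+4\beta\gamma^2\kappa(2\nu)^2 .
\end{equation}
By Properties~\ref{P1} and~\ref{P2}, $U$ lies between two $\mathcal K_\infty$ functions of $\|X\|$ that do not depend on $\mu$. Thus $U$ is an ISS Lyapunov function with bounds independent of $\mu$, and (i) follows from the standard comparison argument \cite[Theorem 4.19]{Khalil}. The signals $z^\star$, $h$ and $\eta^\star$ are bounded, so Problem~\ref{prob} is solved.

For (ii), choose $\lambda_z>0$ such that $2\lambda_zV_0\le\|\bar z\|^2$ near the origin. We have $E\le\kappa(e)^2$ and $\bl k/4\ge30\alpha\ge2\lambda$. Hence \eqref{Udot} gives $\dot U\le-2\min\{\lambda,\lambda_z\}U$ on a small sublevel set of $U$. This set is invariant, and on it $U$ lies between two positive multiples of $\|X\|^2$. This proves (ii) for solutions that start in the set. Any other solution with $\|X(0)\|\le\varrho$ starts at a distance from the origin that is bounded below. By (i), it stays in a fixed ball and enters the set within a fixed time, so it suffices to enlarge $c_\varrho$.

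Statement (iii) follows from the definitions and \eqref{size}, since $12\Omega\le\alpha\le60\Omega$ when $\lambda=\Omega/n$.
\end{proof}

\begin{rem}
The mapping $\chi$ needs no amplitude bound and no cutoff function. Moreover, if $u^\star$ is only within a uniform distance $\varepsilon$ of some $x\in\T(n,\Omega)$, then $x-u^\star$ can be absorbed into $\delta$ in \eqref{err}. Statement (i) then holds with $\eta^\star=\eta[x]$ and with $\varepsilon$ added to the argument of $\gamma_X$. Small unmodeled harmonics therefore cannot cause large bursts.
\end{rem}

As in \cite[Corollary 2]{WGCB}, the gain can be generated online. Letting the radius grow with the gain also removes the need to know $\Omega$.

\begin{cor}\label{cor:dyn}
Let Assumptions~\ref{A1}--\ref{A3} hold with $n$ known but with $\Omega$, $\bl$ and $\bu$ unknown. Let $\kappa$ be as in Property~\ref{P1}, except that the last term of \eqref{V0} may carry an unknown constant factor. Take $\ell=m=n$ and any $\alpha=2\lambda>0$. Then the regulator
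\[
\dot\eta=M\eta+Nu,\qquad \dot{\hat k}=\kappa(e)^2,\qquad
u=-\hat k\kappa(e)+\chi_{\hat k^{1/3}}(\eta),
\]
with $\hat k(0)\ge1$, solves Problem~\ref{prob}.
\end{cor}
\begin{proof}
Rescaling $a$ and $a'$ to the unit ball shows that $\chi_R(\eta)$ is locally Lipschitz in $(R,\eta)$. Consider a solution on its maximal interval, and let $\epsilon=\chi_{\hat k^{1/3}}(\eta^\star)-u^\star$. Formula \eqref{aT1} in Appendix~\ref{appB} gives an annihilator $a^\star$ of $u^\star$ for every $\alpha$. Hence $\epsilon=0$ once $\hat k\ge\|a^\star\|^3$.

Let $U_1=Y+49V_0$. By \eqref{V0}, \eqref{Y}, \eqref{lip} and $\dot{\hat k}\ge0$, there are constants $c_1$ and $c_2$ such that
\begin{align*}
\dot U_1&\le-\|\tilde\eta\|_\pi^2-q^2+c_1\kappa(e)^2,\\
\frac{d}{dt}\frac{E}{\hat k}\le\frac{\dot E}{\hat k}&\le-\frac{\bl}{2}\kappa(e)^2
+c_2\hat k^{-2/3}\big(\|\tilde\eta\|_\pi^2+q^2+\epsilon^2\big).
\end{align*}
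If $\hat k$ were unbounded, the nonnegative function $U_1+2(c_1+1)E/(\bl\hat k)$ would eventually have derivative at most $-\kappa(e)^2=-\dot{\hat k}$. This would bound $\hat k$, a contradiction.

Thus $\hat k$ and $\epsilon$ are bounded and $\kappa(e)^2$ is integrable. The first inequality shows that $U_1$ is bounded and that $\|\tilde\eta\|_\pi^2+q^2$ is integrable. The second, with $E\le\kappa(e)^2$, then shows that $E$ is bounded. The solution is therefore bounded and global. Since $\dot e$ is bounded and $e$ is square integrable, Barbalat's lemma gives $e\to0$.
\end{proof}

\subsection{Output feedback systems with arbitrary relative degree}
For $r\ge2$, replace the $y$ equation of \eqref{plant} by
\begin{equation}\label{high}
\dot x_i=x_{i+1}+g_i(z,y,\mu)\quad(i<r),\qquad \dot x_r=bu+g_r(z,y,\mu),\qquad y=x_1,
\end{equation}
where the $g_i$ are smooth, $b\in[\bl,\bu]$ is an unknown constant, and $\delta=\nu=0$. This is the class studied in \cite{WGB24,WGB26}. The steady state is now
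\[
x_1^\star=h,\qquad x_{i+1}^\star=\dot x_i^\star-g_i(z^\star,h,\mu),\qquad
u^\star=\big(\dot x_r^\star-g_r(z^\star,h,\mu)\big)/b .
\]
Backstepping in those papers differentiates the output mapping, which is not possible for \eqref{chi}. We instead apply the feedforward term directly at the plant input. Let
\[
\Lambda(s)=(s+1)^{r-1}=\sum_{i=1}^rd_is^{r-i},\qquad
\Phi(\eta)=\eta+M\eta+N\chi(\eta),\qquad \hat\chi=\chi\circ\Phi^{r-1},
\]
where $\Phi^{r-1}$ is the $(r-1)$-fold iterate. With $D=d/dt$, consider the regulator
\begin{equation}\label{reghigh}
\begin{gathered}
\Lambda(D)\hat u=u,\qquad \dot\eta=M\eta+N\hat u,\qquad
\dot\xi_i=-\xi_i+\xi_{i+1}\quad(i<r),\\
\xi_r=\kappa_{r-1}(e,\xi_1,\dots,\xi_{r-1}),\qquad u=\hat\chi(\eta)+\xi_r ,
\end{gathered}
\end{equation}
which has order $2m+2(r-1)$.

\begin{thm}\label{thm:high}
Consider \eqref{high} under Assumptions~\ref{A1}--\ref{A3}, and choose one of (T1)--(T3). There is a smooth $\kappa_{r-1}$ such that \eqref{reghigh} solves Problem~\ref{prob}. The origin of the error system is globally asymptotically stable, uniformly in $\mu(0)\in\mathbb D$. If $V_z$ is locally quadratic, it is also locally exponentially stable with constants independent of $\mu(0)$.
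\end{thm}
\begin{proof}
For $x\in\T(n,\Omega)$, exactness of $\chi$ gives $\eta[x+\dot x]=\Phi(\eta[x])$. Let $\hat u^\star\in\T(n,\Omega)$ solve $\Lambda(D)\hat u^\star=u^\star$, and now put $\eta^\star=\eta[\hat u^\star]$. Then $\hat\chi(\eta^\star)=u^\star$. With $\tilde u=\hat u-\hat u^\star$ and $\psi=\tilde u-\xi_1$,
\begin{equation}\label{psi}
\dot{\tilde\eta}=M\tilde\eta+N\tilde u,\qquad \Lambda(D)\psi=\hat\chi(\eta)-\hat\chi(\eta^\star).
\end{equation}
Since $\hat\chi$ is globally Lipschitz, $\Psi=\col(\psi,\dots,\psi^{(r-2)})$ is the state of a stable linear system whose input is bounded by a multiple of $\|\tilde\eta\|$.

We next apply a filtered transformation \cite{MT}. Let $\bar g_i=g_i(z,y,\mu)-g_i(z^\star,h,\mu)$ and
\[
\check x_i=x_i-x_i^\star-b\sum_{j<i}d_j\tilde u^{(i-1-j)},\qquad
\zeta_i=\check x_{i+1}-d_{i+1}e\quad(i<r).
\]
Then $\dot{\check x}_i=\check x_{i+1}+bd_i\tilde u+\bar g_i$, with $\check x_{r+1}=0$. With the conventions $\zeta_r=0$ and $d_{r+1}=0$, it follows that
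\begin{align*}
\dot\zeta_i&=\zeta_{i+1}-d_{i+1}\zeta_1+(d_{i+2}-d_{i+1}d_2)e+\bar g_{i+1}-d_{i+1}\bar g_1,\\
\dot e&=b(\tilde u+q),\qquad q=(\zeta_1+d_2e+\bar g_1)/b .
\end{align*}
The linear part of the $\zeta$ system has the Hurwitz characteristic polynomial $\Lambda$. The proof of Property~\ref{P2} applies with $\tilde u$ in place of $u-u^\star$, with $\phi=e/b$ and with $p=\delta=0$.

Put $\varpi=\psi+q$. Add a quadratic Lyapunov function for $\Psi$, the function $Y$, and a quadratic Lyapunov function for $\zeta$, choosing sufficiently large weights in that order. The sum $W_1$ satisfies
\[
\dot W_1\le-\|\col(\Psi,\tilde\eta,\zeta)\|^2-\varpi^2+c_0(e^2+\|\bar g\|^2)
\]
for some $c_0>0$. Take $V_0$ and $\kappa$ from Property~\ref{P1}, applied to $\sqrt{c_0}\col(e,\bar g)$. With $Z=\col(\bar z,\Psi,\tilde\eta,\zeta)$, the function $W=W_1+V_0$ satisfies
$\dot W\le-\|Z\|^2-\varpi^2+\kappa(e)^2$.

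Let $k=\sqrt{8\beta}$, $\kappa_0=-k\kappa(e)$ and $\varepsilon_1=\xi_1-\kappa_0$. Then $\dot e=b(-k\kappa(e)+\varepsilon_1+\varpi)$, whence
\[
\frac{4}{\bl k}\dot E\le-2\kappa(e)^2+\tfrac12(\varepsilon_1^2+\varpi^2),\qquad
\dot e^2\le3\bu^2k^2\big(\kappa(e)^2+\varepsilon_1^2+\varpi^2\big).
\]
With $c=1/(6(r-1)\bu^2k^2)$, the function $U_0=W+4E/(\bl k)$ therefore obeys
\[
\dot U_0\le-\|Z\|^2-\tfrac12e^2+\varepsilon_1^2-(r-1)c\,\dot e^2 .
\]
The rest is backstepping with nonlinear damping \cite{KKK}. For $i=1,\dots,r-1$, set $\varepsilon_i=\xi_i-\kappa_{i-1}$ and
\[
\kappa_i=\xi_i+\sum_{j<i}\frac{\partial\kappa_{i-1}}{\partial\xi_j}(\xi_{j+1}-\xi_j)
-\Big[2+\frac1{2c}\Big(\frac{\partial\kappa_{i-1}}{\partial e}\Big)^2\Big]\varepsilon_i .
\]
These functions are smooth and vanish at the origin. With $\varepsilon_r=0$, Young's inequality gives $\frac{d}{dt}\varepsilon_i^2\le-3\varepsilon_i^2+\varepsilon_{i+1}^2+c\,\dot e^2$. Hence
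\[
\frac{d}{dt}\Big(U_0+\sum_{i<r}\varepsilon_i^2\Big)\le-\|Z\|^2-\tfrac12e^2-2\sum_{i<r}\varepsilon_i^2 .
\]
The variables $(Z,e,\varepsilon_1,\dots,\varepsilon_{r-1})$ are global coordinates for the error system. In them, the differentiated function has $\mathcal K_\infty$ bounds independent of $\mu$ and $b$, and it is locally quadratic if $V_z$ is. The assertions follow.
\end{proof}

\section{Lower Bounds on Gain, Order and Regularity}\label{sec:limits}
We test the design on the integrator
\begin{equation}\label{int}
\dot e=u-u^\star(t),\qquad u^\star\in\T(n,\Omega),
\end{equation}
with measurement $e+\nu$. The proof of Theorem~\ref{thm:main} applies with $b=1$, $q=p=V_0=0$ and $\kappa(e)=e$, without any bound on the amplitude of $u^\star$.

\subsection{Noise gain at a prescribed decay rate}
For $\lambda>0$, let $\|x\|_T^2=\int_0^T\ee^{2\lambda t}x(t)^2dt$. In this subsection a regulator is any causal map from $e+\nu$ to $u$ for which the loop has solutions on $[0,\infty)$. It may be nonlinear, time varying or infinite dimensional. It has \emph{noise gain $G$ at rate $\lambda$} if, for each $u^\star$ and $e(0)$, there is a constant $c$ such that all solutions satisfy
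\begin{equation}\label{gain}
\|u-u^\star\|_T\le c+G\|\nu\|_T\qquad\text{for all }\nu\text{ and }T.
\end{equation}
For $\nu=0$, this says that $u-u^\star$ decays at rate $\lambda$ in the square-integral sense. Let $G^*(n,\Omega,\lambda)$ be the infimum of the achievable gains.

\begin{thm}\label{thm:gain}
For the plant \eqref{int} and all $n\ge2$, $\Omega>0$ and $\lambda>0$,
\[
\max\{(n-1)\lambda,\Omega\}\le G^*(n,\Omega,\lambda)\le C(n\lambda+\Omega\ln2n).
\]
The upper bound is met by \eqref{reg} with $k=320\ell\alpha$, tuned by (T3) for the rate $\max\{\lambda,\Omega/n\}$. The lower bound holds even if the frequencies are confined to a known symmetric set of $n$ points that contains $\pm\Omega$. In particular, $G^*$ is of exact order $n\lambda$ when $\lambda\ge\Omega\ln(2n)/n$.
\end{thm}
\begin{proof}
\emph{Upper bound.} The scaling $(t,e,\nu)\mapsto(\alpha t,\alpha e,\alpha\nu)$ preserves \eqref{int}, $\ell$, $m$ and $\chi$. It divides $\alpha$, $\lambda$, $\Omega$, $k$ and $G$ by $\alpha$. We may therefore take $\alpha=1$, so that $\gamma=16$ and $k=k^*=320\ell$. Here $U=Y+\gamma^2e^2/k$. Since $\lambda$ does not exceed the design rate and $2\lambda\le1\le k/4$, inequality \eqref{Udot} implies
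\begin{equation}\label{Uint}
\dot U+2\lambda U+\tfrac12\|\tilde\eta\|_\pi^2+\tfrac14\gamma^2e^2\le16\gamma^2\nu^2 .
\end{equation}
Multiply by $\ee^{2\lambda t}$, integrate, and use $|u-u^\star|\le8\ell\|\tilde\eta\|_\pi+2k|e|+2k|\nu|$. This gives \eqref{gain} with $G\le C\ell$, that is, $G\le C\ell\alpha$ in the original units. Now apply \eqref{size}.

\emph{Lower bound.} Let $\mathcal E$ be the $n$-dimensional space of real signals with the given frequencies $\omega_j$, and let $x\in\mathcal E$. Let $(e,u)$ solve the loop with $u^\star=\dot x$ and $\nu=0$. Then $(e+x,u)$ solves the loop with $u^\star=0$ and $\nu=-x$, because the measurement is the same. Applying \eqref{gain} to both solutions gives
\[
\|\dot x\|_T\le\|u-\dot x\|_T+\|u\|_T\le c'+G\|x\|_T ,
\]
with $c'$ independent of $T$. By Dirichlet's approximation theorem, there are times $T\to\infty$ along which $\ee^{\imath\omega_jT}\to1$ for all $j$. Multiply by $\ee^{-\lambda T}$ and pass to the limit by dominated convergence. This shows that $D=d/dt$ has norm at most $G$ on $\mathcal E$ for the inner product
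\[
(x,x')=\int_{-\infty}^0\ee^{2\lambda t}x(t)x'(t)\,dt .
\]
It remains to bound this norm from below, which is an estimate of Markov--Newman type (compare \cite{BE}). The eigenvalues of $D$ are the $\imath\omega_j$, so $G\ge\Omega$ and $D$ has trace zero. Integration by parts gives
\[
(Dx,x)=\tfrac12x(0)^2-\lambda(x,x).
\]
Summing over an orthonormal basis $x_1,\dots,x_n$ yields $\sum_ix_i(0)^2=2n\lambda$. Hence some unit vector $x$ has $x(0)^2=2n\lambda$, and $G\ge(Dx,x)=(n-1)\lambda$.
\end{proof}

\begin{rem}
The estimate $G\le C\ell\alpha$ holds for all three tunings. For $\lambda\ge9\Omega/2$, tuning (T2) thus attains the optimal order $n\lambda$ with at most $3n+1$ states.
\end{rem}

\subsection{Minimal order and the necessity of a nonsmooth regulator}
Start \eqref{reg} and \eqref{int} from $\eta(0)=0$ and $e(0)=0$, with $\nu=0$. Then $\|\tilde\eta(0)\|$ is bounded by a multiple of $\sup|u^\star|$, the function $U$ is quadratic, and $\dot U\le-2\lambda U$. Consequently, for all $u^\star\in\T(n,\Omega)$,
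\begin{equation}\label{prop}
|e(t)|\le\epsilon(t)\sup|u^\star|,\qquad t\ge0,
\end{equation}
where $\epsilon(t)$ is a fixed multiple of $\ee^{-\lambda t}$.

\begin{thm}\label{thm:sharp}
(i) Let $\dot\eta=M\eta+Nu$ be any filter of order $n_0$ with $M$ Hurwitz. Suppose that a locally Lipschitz $\chi$ satisfies $\chi(\eta[x])=x$ for all $x\in\T(n,\Omega)$. Then $n_0\ge2n$ if $n$ is even, and $n_0\ge2n-1$ if $n$ is odd.

(ii) Let $\dot\xi=F(\xi,e)$, $u=K(\xi,e)$ be a regulator of any finite order, with $F$ and $K$ of class $C^1$ and a fixed initial state. Connect it to \eqref{int} with $e(0)=0$, and suppose that the solution for $u^\star=0$ is bounded. Then there is no function $\epsilon(t)\to0$ such that \eqref{prop} holds for all sinusoids of amplitude at most one and frequency at most $\Omega$.
\end{thm}
\begin{proof}
(i) Take the space spanned by the sines and cosines of $2\lfloor n/2\rfloor$ distinct frequencies in $(0,\Omega]$, together with the constants if $n$ is odd. Its dimension is the asserted bound, and each of its elements is a difference $x-x'$ with $x,x'\in\T(n,\Omega)$. If $n_0$ were smaller, linearity would give $x\ne x'$ with $\eta[x](0)=\eta[x'](0)$. Both responses solve $\dot\eta=M\eta+N\chi(\eta)$, so they coincide. Applying $\chi$ gives $x=x'$, a contradiction.

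(ii) Suppose that \eqref{prop} holds with $\epsilon(t)\to0$. For a signal $x$, the derivative of the solution for $u^\star=sx$ with respect to $s$ at $s=0$ solves
\begin{equation}\label{var}
\dot\xi_x=F_\xi(t)\xi_x+F_e(t)e_x,\qquad \dot e_x=K_\xi(t)\xi_x+K_e(t)e_x-x,
\end{equation}
with zero initial state. The coefficients are partial derivatives along the bounded solution for $u^\star=0$, so they are bounded. For a unit sinusoid $x$ of frequency at most $\Omega$, \eqref{prop} gives $|e_x(t)|\le\epsilon(t)$.

Let $\mathcal E$ be spanned by the sines and cosines of finitely many frequencies in $(0,\Omega]$, with $\dim\mathcal E>\dim\xi$. Equip it with the Euclidean norm of the coefficients, which is invariant under time shifts. By linearity of \eqref{var}, $e_x(t)\to0$ uniformly over unit vectors $x\in\mathcal E$. For each $T$, choose a unit vector $x_T$ with $\xi_{x_T}(T)=0$. Gronwall's inequality shows that $\sup_{[T,T+1]}\|\xi_{x_T}\|\to0$ as $T\to\infty$. Integrating the second equation of \eqref{var} then gives
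\[
\max_{0\le t\le1}\Big|\int_0^tx_T(T+s)\,ds\Big|\to0 .
\]
The left side is a norm on $\mathcal E$, evaluated at the unit vector $x_T(T+\cdot)$. This contradicts the equivalence of norms in finite dimension.
\end{proof}

Part (ii) applies to smooth adaptive regulators and to the regulator of \cite{WGCB}. None of them can be tuned to satisfy \eqref{prop}.

\section{An Analytical Example}\label{sec:ex}
Consider the controlled Lorenz system used in \cite{WGCB},
\[
\dot z_1=-L_1z_1+L_1y,\qquad \dot z_2=-L_2z_2+yz_1,\qquad \dot y=z_1(L_3-z_2)-y+bu,
\]
with $e=y-v_1$, $\dot v_1=\sigma v_2$ and $\dot v_2=-\sigma v_1$. The constants $L_1$, $L_2$, $L_3$ and $b$ range over a compact set on which $L_1,L_2,b>0$. Let $\mathbb V$ be a disc centered at the origin, and let $\mathbb S=[0,\bar\sigma]$ with $\bar\sigma>0$.

The regulator equations have a solution with $z_1^\star$ linear and $z_2^\star$ quadratic in $v$. The inverse dynamics are
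\[
\dot{\bar z}_1=-L_1\bar z_1+L_1e,\qquad
\dot{\bar z}_2=-L_2\bar z_2+v_1\bar z_1+z_1^\star e+e\bar z_1 .
\]
By Young's inequality, the locally quadratic function $V_z=c(\bar z_1^2+\bar z_1^4)+\bar z_2^2$ satisfies Assumption~\ref{A2} for large $c$, with $\gamma_z$ a multiple of $e^2+e^4$. The steady-state input
\[
u^\star=(\sigma v_2+v_1-L_3z_1^\star+z_1^\star z_2^\star)/b
\]
has its frequencies among $\pm\sigma$ and $\pm3\sigma$, so $n=4$ and $\Omega=3\bar\sigma$. For $\sigma>0$, the third harmonic has amplitude
\[
\frac{L_1^2\|v\|^3}{4b(L_1^2+\sigma^2)\sqrt{L_2^2+4\sigma^2}} .
\]
The excitation assumption of \cite{WGCB} fails at $v=0$ and at $\sigma=0$, and the Hankel matrix is arbitrarily close to singular near these values.

Tuning (T1) with $\alpha=9\bar\sigma$ gives the internal model
\[
\dot\eta_j=9\bar\sigma(u-\eta_1-\dots-\eta_j),\qquad j=1,\dots,8,
\]
and \eqref{chi} is a convex program over the unit ball of $\R^4$. By Theorem~\ref{thm:main}, this regulator with eight states, in place of twelve, achieves global regulation at one exponential rate for all $v(0)\in\mathbb V$ and $\sigma\in[0,\bar\sigma]$.

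\section{Conclusion}\label{sec:con}
For minimum-phase plants whose steady-state input has a bounded number of modes in a known band, the output mapping of a generic internal model can be taken to be the value of a bilinear Hankel game. The resulting regulator is global and nonadaptive, needs no excitation, and satisfies stability estimates that are uniform over the exogenous signals. Its gain is explicit, and on an integrator plant its noise gain is optimal up to a logarithmic factor at every decay rate.

The design requires a convex program to be evaluated online and does not return frequency estimates. The numerical constants have not been optimized. We do not know whether the factor $\ln2n$ in Theorem~\ref{thm:gain} is necessary at slow rates.

\appendices
\section{Proof of Properties~\ref{P1} and~\ref{P2}}\label{appA}
\begin{proof}[Proof of Property~\ref{P1}]
We change the supply rate as in \cite{ST}. Since $q$ and $p$ are smooth and vanish at $(\bar z,e)=(0,0)$, and $\mathbb D$ is compact, there is a continuous nondecreasing function $c(\cdot)>0$ with
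\[
\|\bar z\|^2+q^2+p^2\le c(\|\bar z\|)\|\bar z\|^2+c(|e|)e^2 .
\]
Nothing else about $q$ and $p$ is used. The ratio $s^2/\alpha_z(s)$ is bounded on bounded subsets of $(0,\infty)$. Hence there is a continuous nondecreasing $\vartheta>0$ on $[0,\infty)$ with
$\vartheta(\underline\alpha_z(s))\alpha_z(s)\ge2c(s)s^2$.

Let $V_0=\int_0^{V_z}\vartheta(s)\,ds$. Distinguishing the cases $\alpha_z(\|\bar z\|)\ge2\gamma_z(e)$ and $\alpha_z(\|\bar z\|)<2\gamma_z(e)$, we obtain
\[
\dot V_0\le-c(\|\bar z\|)\|\bar z\|^2+\hat\gamma(e),\qquad
\hat\gamma(e)=\vartheta\big(\overline\alpha_z\circ\alpha_z^{-1}(2\gamma_z(e))\big)\gamma_z(e).
\]
The function $\gamma_z$ is smooth and has its minimum zero at the origin, so $\hat\gamma(e)/e^2$ is bounded on bounded sets. Choose a smooth even $\rho\ge1$, nondecreasing in $|e|$, such that $\rho(e)^2e^2\ge\hat\gamma(e)+c(|e|)e^2$. This gives \eqref{V0}. Since $\vartheta(0)>0$, the function $V_0$ is locally quadratic whenever $V_z$ is.
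\end{proof}

\begin{proof}[Proof of Property~\ref{P2}]
For $j<2m$, let $\Delta_j=\tilde\eta_j-\tilde\eta_{j+1}$. The input cancels in this difference, and \eqref{IM} gives
\[
\dot\Delta_j=-\lambda\Delta_j+(\alpha-\lambda)(\tilde\eta_j+\tilde\eta_{j+1}),\qquad
\frac{d}{dt}\Delta_j^2=-2\lambda\Delta_j^2+2(\alpha-\lambda)(\tilde\eta_j^2-\tilde\eta_{j+1}^2).
\]
Define
\[
Y_1=\frac1{2(\alpha-\lambda)}\sum_{i=1}^{2m}\pi_i\sum_{j<i}\Delta_j^2 .
\]
The inner sums telescope after differentiation, so
\begin{equation}\label{Y1}
\dot Y_1=-2\lambda Y_1+\tilde\eta_1^2-\|\tilde\eta\|_\pi^2 .
\end{equation}
Next let $\bar\eta=\tilde\eta_1/\alpha-\phi$ and $\iota=\alpha\phi+\delta+q+p$. By \eqref{err} and \eqref{phi}, $\dot{\bar\eta}=-\alpha\bar\eta-\iota$. Therefore $Y_2=4\alpha\bar\eta^2$ satisfies $\dot Y_2\le-6\alpha^2\bar\eta^2+8\iota^2$. Since $\tilde\eta_1^2\le2\alpha^2\bar\eta^2+2\alpha^2\phi^2$,
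\begin{equation}\label{Y2}
\dot Y_2+\tilde\eta_1^2\le-\alpha Y_2+18\alpha^2\phi^2+16(\delta+q+p)^2 .
\end{equation}
Adding \eqref{Y1} and \eqref{Y2}, and using $\alpha\ge2\lambda$, proves \eqref{Y} for $Y=Y_1+Y_2$. Finally, $Y$ is a positive definite quadratic form in $(\bar\eta,\Delta_1,\dots,\Delta_{2m-1})$, and $|\bar\eta-\tilde\eta_1/\alpha|\le|e|/\bl$. This gives the two-sided bound on $Y+e^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ann}}\label{appB}
For $x=0$, take $a=0$. Otherwise let $\omega_1,\dots,\omega_{n'}$ be the frequencies of $x$, and let $\varsigma_j=A(\imath\omega_j)$. These nodes are distinct and form a set closed under conjugation. In (T1) and (T2), $A=H$ and $R_0=1$. By Parseval's identity, it then suffices to find an annihilator with $|a(\varsigma)|\le1$ on the unit circle.

\emph{Tuning (T1).} Let $l$ be the number of positive frequencies. Then $2l\le n$, with strict inequality if zero is a frequency. Put
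\begin{equation}\label{aT1}
P(\varsigma)=\varsigma^{n-2l}\prod_{\omega_j>0}\Big(\varsigma^2+\frac{\omega_j^2}{\alpha^2}(1-\varsigma)^2\Big),\qquad
a(\varsigma)=\frac{\varsigma^n-P(\varsigma)}{1-\varsigma}.
\end{equation}
Since $P(1)=1$, $a$ is a real polynomial of degree less than $n$. Moreover,
\[
B_a=P(H)=\frac{s^{n-2l}\prod_{\omega_j>0}(s^2+\omega_j^2)}{(s+\alpha)^n},
\]
so $a$ annihilates $x$ for every $\alpha>0$. Under (T1), $\omega_j^2/\alpha^2\le1/(2n)$. For $|\varsigma|=1$ and $t=|1-\varsigma|\in(0,2]$,
\[
|a(\varsigma)|\le\frac{(1+t^2/(2n))^l-1}{t}\le\frac{(1+2/n)^{n/2}-1}{2}\le\frac{\ee-1}{2}<1,
\]
because the first quotient is nondecreasing in $t$.

\emph{Tuning (T2).} Here $|\varsigma_j|\le1/9$. The Lagrange interpolant $a$ of $\varsigma^m/(1-\varsigma)$ at the nodes is real, has degree less than $n'\le m$, and annihilates $x$. Let $Q(\varsigma)=\prod_j(\varsigma-\varsigma_j)$. For $|\varsigma|=1$, the residue theorem gives
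\[
a(\varsigma)=\frac1{2\pi\imath}\oint_{|\zeta|=1/3}\frac{Q(\varsigma)}{Q(\zeta)}\,\frac{\zeta^m\,d\zeta}{(1-\zeta)(\varsigma-\zeta)} .
\]
On the contour, $|Q(\varsigma)/Q(\zeta)|\le5^n$. Hence $|a(\varsigma)|\le\frac34\,5^n3^{-m}<1$, since $3^{3/2}>5$.

\emph{Tuning (T3).} By scaling time, assume $\alpha=1$. Then $\Omega+4\lambda=1/12$ and $\lambda\le1/48$. We must interpolate
\[
F(s)=H(s)^\ell/L(s)=s^\ell/(s+1)^{\ell-1},
\]
which satisfies $|F(s)|\le2^{-\ell}$ for $|s|\le1/3$.

\emph{Step 1: a small rational interpolant.} Let
\[
Q(s)=\prod_j\frac{s-\imath\omega_j}{s+4\lambda-\imath\omega_j},\qquad K=\ee^{48n\lambda}.
\]
Then $|Q(s)|\le1$ for $\operatorname{Re}s\ge-2\lambda$. For $|s|\ge1/6$, the numerator and denominator of each factor have modulus at least $1/12$ and differ by $4\lambda$. Hence $K^{-1}\le|Q(s)|\le K$ there.

Let $P$ be the sum of the principal parts of $F/Q$ at the points $\imath\omega_j$. For $|s|\ge1/3$,
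\[
P(s)=\frac1{2\pi\imath}\oint_{|\zeta|=1/6}\frac{F(\zeta)\,d\zeta}{Q(\zeta)(s-\zeta)},\qquad\text{so}\qquad |P(s)|\le K2^{-\ell}.
\]
The function $F/Q-P$ is analytic on $|s|\le1/3$. By the maximum principle, its modulus there is at most $2K2^{-\ell}$. Consider the real rational function
\[
\hat F=QP=F-Q\,(F/Q-P).
\]
It agrees with $F$ at each $\imath\omega_j$. Its poles are among the points $\imath\omega_j-4\lambda$, which lie in
\[
\mathcal N=\{s:\ |s|<1/3,\ \operatorname{Re}s<-2\lambda\}.
\]
Use the first expression for $\hat F$ when $|s|\ge1/3$ and the second when $|s|<1/3$. This gives $|\hat F|\le3K^22^{-\ell}$ outside $\mathcal N$, including at infinity.

\emph{Step 2: a power series in $A$.} A direct computation shows that
\begin{equation}\label{modA}
|A(s)|^2=1-\frac{4(1-\lambda)(\operatorname{Re}s+\lambda)}{|s+1|^2}.
\end{equation}
On $\mathcal N$, this exceeds $1+\frac94(1-\lambda)\lambda\ge(1+\lambda)^2$. Let $A^{-1}$ be the inverse of the M\"obius map $A$. Then $\hat a=\hat F\circ A^{-1}$ is analytic on $|\varsigma|\le1+\lambda$ and bounded there by $3K^22^{-\ell}$. Its Taylor coefficients $\hat a_i$ are real. The choice of $\ell$ gives $2^\ell\ge4m^2K^2$, because $140\ln2>96$. Also $\lambda m\ge\ln2>1/2$ and $m\ge33$. Cauchy's estimates now yield
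\begin{equation}\label{l1}
\sum_{i\ge0}|\hat a_i|\le3K^22^{-\ell}\,\frac{1+\lambda}{\lambda}\le\frac1{\lambda m^2}\le\frac2m\le R_0 .
\end{equation}

\emph{Step 3: reduction of the degree.} By \eqref{modA}, $|\varsigma_j|^2\le1-2\lambda\le\ee^{-2\lambda}$. The integer $d=m/n$ therefore satisfies $|\varsigma_j|^d\le1/(2n)$. Write
\[
\prod_j(\varsigma^d-\varsigma_j^d)=\varsigma^{n'd}-W(\varsigma).
\]
The real polynomial $W$ has degree less than $n'd$, and the absolute values of its coefficients sum to at most $(1+1/(2n))^n-1<1$. At the nodes, $\varsigma^i=\varsigma^{i-n'd}W(\varsigma)$ for $i\ge n'd$. By induction on $i$, every monomial $\varsigma^i$ agrees at the nodes with a real polynomial $W_i$ of degree less than $n'd\le m$ whose coefficients have absolute sum at most one.

By \eqref{l1}, the series $a=\sum_i\hat a_iW_i$ converges to a real polynomial of degree less than $m$ with $\|a\|\le R_0$. It satisfies $a(\varsigma_j)=\hat a(\varsigma_j)=F(\imath\omega_j)$ for every $j$, so it annihilates $x$. \hfill$\square$

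\begin{thebibliography}{99}
\bibitem{FW} B. A. Francis and W. M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol. 12, 1976.
\bibitem{IB} A. Isidori and C. I. Byrnes, ``Output regulation of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 35, 1990.
\bibitem{Huang01} J. Huang, ``Remarks on the robust output regulation problem for nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 46, 2001.
\bibitem{Nik} V. O. Nikiforov, ``Adaptive non-linear tracking with complete compensation of unknown disturbances,'' \emph{Eur. J. Control}, vol. 4, 1998.
\bibitem{SIM} A. Serrani, A. Isidori, and L. Marconi, ``Semi-global nonlinear output regulation with adaptive internal model,'' \emph{IEEE Trans. Autom. Control}, vol. 46, 2001.
\bibitem{LCH} L. Liu, Z. Chen, and J. Huang, ``Parameter convergence and minimal internal model with an adaptive output regulation problem,'' \emph{Automatica}, vol. 45, 2009.
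\bibitem{HH} C. He and J. Huang, ``A canonical internal model for disturbance rejection for a class of nonlinear systems subject to trigonometric-polynomial disturbances,'' arXiv:2601.09471, 2026.
\bibitem{MS} R. Marino and G. L. Santosuosso, ``Regulation of linear systems with unknown exosystems of uncertain order,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{MPI} L. Marconi, L. Praly, and A. Isidori, ``Output stabilization via nonlinear Luenberger observers,'' \emph{SIAM J. Control Optim.}, vol. 45, 2007.
\bibitem{KE} G. Kreisselmeier and R. Engel, ``Nonlinear observers for autonomous Lipschitz continuous systems,'' \emph{IEEE Trans. Autom. Control}, vol. 48, 2003.
\bibitem{MP} L. Marconi and L. Praly, ``Uniform practical nonlinear output regulation,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.
\bibitem{BBM} P. Bernard, M. Bin, and L. Marconi, ``Adaptive output regulation via nonlinear Luenberger observer-based internal models and continuous-time identifiers,'' \emph{Automatica}, vol. 122, 2020.
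\bibitem{IMP} A. Isidori, L. Marconi, and L. Praly, ``Robust design of nonlinear internal models without adaptation,'' \emph{Automatica}, vol. 48, 2012.
\bibitem{XH} D. Xu and J. Huang, ``A generic internal model for robust output regulation problem for plants subject to an uncertain exosystem,'' in \emph{Proc. IEEE Int. Conf. Control and Automation}, 2019.
\bibitem{WGCB} S. Wang, M. Guay, Z. Chen, and R. D. Braatz, ``A nonparametric learning framework for nonlinear robust output regulation,'' \emph{IEEE Trans. Autom. Control}, doi:10.1109/TAC.2024.3470065; arXiv:2309.14645.
\bibitem{WGB24} S. Wang, M. Guay, and R. D. Braatz, ``Nonparametric steady-state learning for nonlinear output feedback regulation,'' arXiv:2402.16170, 2024.
\bibitem{WGB26} S. Wang, M. Guay, and R. D. Braatz, ``Nonadaptive learning in robust nonlinear output regulation,'' arXiv:2608.17262, 2026.
\bibitem{Wah} B. Wahlberg, ``System identification using Laguerre models,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
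\bibitem{JN} A. Juditsky and A. Nemirovski, ``Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 27, 2009.
\bibitem{Ost} D. M. Ostrovskii, ``Near-optimal and tractable estimation under shift-invariance,'' arXiv:2411.03383, 2024.
\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{MT} R. Marino and P. Tomei, \emph{Nonlinear Control Design: Geometric, Adaptive and Robust}. Prentice Hall, 1995.
\bibitem{KKK} M. Krsti\'c, I. Kanellakopoulos, and P. V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{ST} E. D. Sontag and A. R. Teel, ``Changing supply functions in input/state stable systems,'' \emph{IEEE Trans. Autom. Control}, vol. 40, 1995.
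\end{thebibliography}
\end{document}
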